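\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]

\newcommand{\Hf}{H_{\text{FO}}}
\newcommand{\Hs}{H_{\text{SO}}}
\newcommand{\Gd}{\mathcal{G}_d}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Range of Network Coherence in Graphs of a Given Fractal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noisy first-order and second-order consensus on unweighted $N$-node graphs of fractal dimension $d>1$, meaning that every ball of radius $r$, up to the diameter, has on the order of $r^d$ nodes. For two families of such graphs, Patterson and Bamieh showed that the two coherence measures scale as $\Hf\asymp N^{1/d}$ and $\Hs\asymp N^{1+2/d}$. We determine, up to constant factors, all pairs that occur in the whole class. At unit gain, a pair occurs if and only if neither value is of smaller order than the lattice law for dimension $d$ and $\Hf^{d+2}\lesssim\Hs\lesssim N\Hf^2$. We also characterize the possible Laplacian spectra by two inequalities, up to a factor $O(\log^2N)$ in the eigenvalues and a constant factor in their indices. Finally, we show that the spectral dimension, computed from the limiting eigenvalue density, places no further restriction on the coherence exponents.
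\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsensus algorithms} let a group of agents agree on a common value by comparing states with their neighbors. When noise enters at every agent, some disagreement persists, and its size depends on the communication graph. The steady-state variance of this disagreement, per node, is called the \emph{network coherence}. We write $\Hf$ and $\Hs$ for its values under first-order and second-order dynamics.

Bamieh et al.~\cite{BJMP} found the scalings of both quantities in tori of every integer dimension. Patterson and Bamieh~\cite{PB} showed that, in tree-like and Vicsek fractals with $N$ nodes and fractal dimension $d$, they scale as $N^{1/d}$ and $N^{1+2/d}$. These laws differ from those of the torus at $d=2$, so the fractal dimension does not determine coherence. The same authors asked whether the spectral dimension does. Later work treated further families, such as scale-free networks~\cite{YZP,Xu}, and gave dimension-free inequalities between the two underlying eigenvalue sums~\cite{Lin}.

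The closest general results concern random walks. Volume growth is known to bound return probabilities and individual eigenvalues~\cite{BCG,LOG}, and uniform polynomial growth determines the heat kernel scaling of a tree~\cite{BCK}. Barlow~\cite{Bar} found all possible pairs of volume and escape-time exponents, and Murugan~\cite{Mur} extended this from exponents to general profiles. These two inverse results concern homogeneous graphs, in which all balls of the same radius have comparable escape times. Among inhomogeneous graphs, Grimaldi et al.~\cite{Gri1,Gri2} showed that the spectral gap of a bundled network need not follow its spectral dimension.

In this work, we ask exactly what the fractal dimension does imply about coherence. We assume only uniform volume growth of order $r^d$, for a real $d>1$. Exact self-similarity is not assumed, and the graphs we construct need not have it. Our main result, Theorem~\ref{range.thm}, gives all possible pairs $(\Hf,\Hs)$ up to constant factors, for every $N$. The exponents fill a polygon, and the scalings of~\cite{PB} form one of its vertices. For example, there are two-dimensional networks with $\Hs\asymp N$, as in the torus, but with $\Hf\asymp N^{1/4}$ in place of $\log N$. The necessary conditions in this theorem follow quickly from eigenvalue bounds of a known type. The main work is to show that there are no other conditions.

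Theorem~\ref{spectrum.thm} extends the characterization to the whole spectrum, with a loss of $O(\log^2 N)$ in the eigenvalues and of a constant factor in the indices. Here the bounds on individual eigenvalues are not sufficient, and we identify the missing inequality. Theorem~\ref{ds.thm} shows that every point of the polygon occurs with every possible spectral dimension of the limiting eigenvalue density.

Section~\ref{coherence.sec} defines coherence and collects the tools we need, and Section~\ref{graphs.sec} describes the graphs. Section~\ref{analysis.sec} contains the analysis of coherence and of the spectrum. We turn to other notions of dimension in Section~\ref{dimension.sec} and conclude in Section~\ref{conclusion.sec}.

\section{Network Coherence}\label{coherence.sec}

Throughout, $G$ is a connected, undirected, unweighted graph with $N\ge2$ nodes. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We work with the \emph{relaxation times} and their counting function,
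\[
\tau_k:=1/\lambda_{k+1}\quad(1\le k<N),\qquad n(u):=\#\{k:\tau_k>u\}.
\]

\subsection{Coherence in Networks with First-Order Dynamics}

The first-order system is $\dot x=-\beta Lx+\xi$, where $\beta>0$ is a gain and $\xi$ is standard white noise. Its coherence $\Hf$ is the steady-state variance of $x_i-\frac1N\sum_jx_j$, averaged over $i$. As shown in~\cite{BJMP,PB},
\begin{equation}\label{X.eq}
X:=2\beta\Hf=\frac1N\sum_{k=1}^{N-1}\tau_k .
\end{equation}

\subsection{Coherence in Networks with Second-Order Dynamics}

The second-order system is $\ddot x=-\beta Lx-\beta L\dot x+\xi$. Its coherence $\Hs$ is defined in the same way from the positions $x$, and~\cite{BJMP,PB}
\begin{equation}\label{Y.eq}
Y:=2\beta^2\Hs=\frac1N\sum_{k=1}^{N-1}\tau_k^2 .
\end{equation}
We state our results for $X$ and $Y$, which do not depend on $\beta$.

\subsection{Related Concepts}

\subsubsection{Poincar\'e constants}
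For a set of nodes $A$, let $\|f\|_A^2=\sum_{x\in A}f(x)^2$. Let $\En_A(f)$ be the sum of $(f(x)-f(y))^2$ over the edges with both ends in $A$. We omit the subscript when $A$ is the whole graph. If $x$ and $y$ are joined inside $A$ by a path of length at most $D$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{path.eq}
(f(x)-f(y))^2\le D\,\En_A(f).
\end{equation}
The \emph{Poincar\'e constant} of $A$ is the least $\pi\ge0$ such that $\min_c\|f-c\|_A^2\le\pi\En_A(f)$ for all $f$. By (\ref{path.eq}), it is at most $|A|$ times the diameter of the induced subgraph.

Suppose that the nodes are partitioned into $p$ sets with Poincar\'e constants at most $u$. The functions with mean zero on each set form a subspace of codimension $p$ on which $\|f\|^2\le u\En(f)$. The min-max principle then gives
\begin{equation}\label{bracket.eq}
n(u)\le p-1 .
\end{equation}

\subsubsection{Effective resistance}
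Let $\Omega(x,y)$ be the effective resistance between $x$ and $y$ when each edge is a unit resistor. We use the following standard facts~\cite{KR,LP,DB}.

\begin{property}\label{res.prop}
\begin{enumerate}
\item $\Omega$ is a metric and $\Omega\le\dist$, with equality in trees. The sum of $\Omega$ over unordered pairs is $N^2X$.
\item Let $L_S$ be $L$ with the rows and columns of a nonempty set $S$ deleted. Then $(L_S^{-1})_{xx}\le\min_{y\in S}\Omega(x,y)$ for $x\notin S$.
\item (Kron reduction and Foster's theorem.) If $|S|\ge2$, there are weights $c_{xy}\ge0$ on the unordered pairs of $S$ such that $\En(f)=\sum c_{xy}(f(x)-f(y))^2$ for every $f$ that is harmonic outside $S$. They satisfy $\sum c_{xy}\Omega(x,y)=|S|-1$.
\end{enumerate}
\end{property}

\section{Fractal Graphs}\label{graphs.sec}

Fix a real number $d>1$ and put
\[
\gamma:=1/(d+1).
\]
Let $B(x,r)$ be the set of nodes within distance $r$ of $x$.

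\begin{definition}
A graph has \emph{fractal dimension $d$ with constant $K\ge1$}, written $G\in\Gd(K)$, if
\[
K^{-1}\min\{r^d,N\}\le|B(x,r)|\le Kr^d
\]
for all nodes $x$ and all real $r\ge1$.
\end{definition}

The lower bound then holds for $0<r<1$ as well. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $d$ and $K$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

Degrees in $\Gd(K)$ are below $K$, so $\tau_k\ge1/(2K)$ for all $k$. The diameter is of order $N^{1/d}$. Indeed, it is at least $(N/K)^{1/d}$, and at most $K$ balls of radius $N^{1/d}$ can be disjoint.

Tori satisfy the definition with a fixed $K$. So do the tree-like fractals of~\cite{PB} and the Vicsek fractals with $v\ge3$ arms. To see this, let $\kappa=2$ for the former and $\kappa=3$ for the latter. Each graph is a union of copies of any earlier generation $h$. A copy has order $\kappa^{hd}$ nodes and diameter $O(\kappa^h)$, and it meets boundedly many other copies, only at corners whose mutual distances are of order $\kappa^h$. Hence a ball of radius $\kappa^h$ meets boundedly many copies, and a ball of radius $C\kappa^h$ contains one.

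We now describe the two components of our construction.

\subsubsection*{Laakso Graphs}
These graphs play the part of a lattice in dimension $d$. They are a version of the constructions of Laakso~\cite{Laa} and Barlow~\cite{Bar}; see also~\cite{Mur}.

Let $W_l=2^{\lfloor(d-1)l\rfloor}$ and $q_l=W_l/W_{l-1}$, an integer between $1$ and $2^d$. For an integer $x\ge1$, let $2^{\nu(x)}$ be the largest power of two that divides $x$. The nodes of $\Lambda_l$ are the pairs $(x,w)$ with \emph{position} $x\in\{0,\dots,2^l-1\}$ and \emph{label} $w\in\prod_{i=1}^l\{0,\dots,q_i-1\}$. Horizontal edges join $(x,w)$ to $(x+1,w)$. For $x\ge1$, vertical edges join $(x,w)$ to $(x,w')$ when $w$ and $w'$ differ exactly in coordinate $\nu(x)+1$. The \emph{root} is $(0,0)$, and the number of nodes is
\[
M_l:=2^lW_l,\qquad 2^{ld-1}<M_l\le2^{ld}.
\]

For $h\le l$, a \emph{cell of level $h$} is obtained by fixing $\lfloor x/2^h\rfloor$ and all $w_i$ with $i>h$. It induces a copy of $\Lambda_h$, and so it has its own root. The cells of each level partition $\Lambda_l$, and any two cells are nested or disjoint.

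Let $T_l$ be the maximum of $\|f\|^2/\En(f)$ over the nonzero functions on $\Lambda_l$ that vanish at the root, and let $T_0=0$. The following facts are proved in Appendix~\ref{laakso.app}.

\begin{property}\label{laakso.prop}
With constants that depend only on $d$:
\begin{enumerate}
\item $\Lambda_l$ has diameter at most $4\cdot2^l$ and Poincar\'e constant at most $6\cdot4^l$.
\item A ball of radius $2^h$ meets $O(1)$ cells of level $h$. For $r\ge1$, $\min\{r^d,M_l\}\lesssim|B(x,r)|\lesssim r^d$.
\item $4^l\lesssim1+T_l$ and $T_{l+1}\lesssim1+T_l$.
\end{enumerate}
\end{property}

\subsubsection*{Traps}
We create slow modes by attaching a large block through a thin neck. This idea is classical in spectral geometry, where it is known as ``rooms and passages''~\cite{HSS}. In our setting, the neck must itself have dimension $d$, so we hang smaller blocks along it.

A \emph{trap} has a level $l\ge0$ and an integer length $\rho$ with $1\le\rho\le2^l$. It consists of disjoint \emph{blocks} $Z_1,\dots,Z_\rho$. The block $Z_j$ is a copy of $\Lambda_{\nu(j)}$ for $j<\rho$, and $Z_\rho$ is a copy of $\Lambda_l$. Their roots $z_1,\dots,z_\rho$ are joined in a path. We \emph{attach} the trap to a level-$l$ cell of a Laakso graph by joining $z_1$ to the root $z_0$ of that cell.

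If $r\ge1$ and $I$ is a set of at most $3r$ consecutive positive integers, then, because $d>1$,
\begin{equation}\label{neck.eq}
\sum_{j\in I:\,2^{\nu(j)}\le r}M_{\nu(j)}\le\sum_{i\ge0:\,2^i\le r}\frac{4r}{2^i}\,2^{id}\lesssim r^d .
\end{equation}
In particular, a trap of level $l$ has $O(M_l)$ nodes.

\section{Coherence Analysis}\label{analysis.sec}

We first derive constraints on the relaxation times of every graph in $\Gd(K)$. We then analyze Laakso graphs with traps. Combining the two gives the range of coherence and the range of the spectrum.

\subsection{Relaxation Times in General Fractal Graphs}

Let $G\in\Gd(K)$.

\subsubsection{The lattice bound}
We begin with a standard test function argument. Given $k$, define $r$ by $K(5r)^d=N/(2k)$, and suppose first that $r\ge1$. A maximal set of nodes with pairwise distances above $5r$ has at least $2k\ge k+1$ members $x_i$. The functions $\max\{0,2r-\dist(x_i,\cdot)\}$ have disjoint, nonadjacent supports. Each has squared norm $\gtrsim r^{d+2}$ and energy $\lesssim r^d$. Hence $\lambda_{k+1}\lesssim r^{-2}$. If $r<1$, the same bound follows from $\lambda_{k+1}\le2K$. Thus
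\begin{equation}\label{weyl.eq}
\tau_k\gtrsim(N/k)^{2/d}.
\end{equation}

\subsubsection{An inequality between two relaxation times}
Let $P(s)$ be the largest size of a set of nodes whose pairwise resistances are at least $s>0$. We use three estimates on $P$.

First, suppose that $p:=P(s)\le i<N$, and let $S$ be a set that attains $P(s)$. Every node is within resistance $s$ of $S$, so $\operatorname{tr}L_S^{-1}\le Ns$ by Property~\ref{res.prop}. By Cauchy interlacing, the $\alpha$th largest eigenvalue of $L_S^{-1}$ is at least $\tau_{p+\alpha-1}$. Therefore,
\begin{equation}\label{ground.eq}
P(s)\le i\quad\Longrightarrow\quad\sum_{\alpha\ge i}\tau_\alpha\le Ns .
\end{equation}

Second, suppose that $S$ consists of $2j$ nodes with pairwise resistances at least $s$. By Foster's theorem, the Laplacian on $S$ with weights $c_{xy}$ has trace $2\sum c_{xy}\le4j/s$. Its $(j+1)$th smallest eigenvalue is then at most $4/s$. Harmonic extension yields a space of dimension $j+1$ on which
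\[
\sum_{x\in S}f(x)^2\ge\frac s4\,\En(f).
\]
The balls $B_x=B(x,s/16)$, $x\in S$, are disjoint because $\dist\ge\Omega$. Since $s$ is at most the diameter, the smallest of them has $V\gtrsim s^d$ nodes. For $y\in B_x$, (\ref{path.eq}) gives
\[
f(y)^2\ge\tfrac12f(x)^2-\tfrac s{16}\En_{B_x}(f).
\]
Summing over $V$ nodes from each ball, we find that $\|f\|^2\ge Vs\,\En(f)/16$ on this space. Therefore,
\begin{equation}\label{foster.eq}
P(s)\ge2j\quad\Longrightarrow\quad\tau_j\gtrsim s^{d+1}.
\end{equation}

Third, let $s\ge1$, let $m$ be a positive integer, and let $x_1,\dots,x_p$, with $p\ge2$, have pairwise resistances at least $4ms$. Along a path from $x_i$ to another of these nodes, $\Omega(x_i,\cdot)$ changes by at most $1\le s$ in each step. So for each $\alpha=0,\dots,m-1$, there is a node $y_{i,\alpha}$ with $2\alpha s\le\Omega(x_i,y_{i,\alpha})\le(2\alpha+1)s$. By the triangle inequality, these $mp$ nodes have pairwise resistances at least $s$. Therefore,
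\begin{equation}\label{chain.eq}
P(4ms)\ge2\quad\Longrightarrow\quad P(s)\ge mP(4ms).
\end{equation}

Now fix $k\le j<N$ and let $s=C_0\tau_j^\gamma$. For a large enough constant $C_0$, we have $s\ge1$, and (\ref{foster.eq}) gives $P(s)<2j$. Put $i=\lceil k/2\rceil$ and $m=\lceil2j/i\rceil\le6j/k$. If $P(4ms)>i$, then (\ref{chain.eq}) would give $P(s)\ge2j$. Hence $P(4ms)\le i$, and (\ref{ground.eq}) yields
\[
\frac k2\,\tau_k\le\sum_{\alpha=i}^k\tau_\alpha\le4msN\le\frac{24Njs}{k}.
\]
We have shown that
\begin{equation}\label{two.eq}
k^2\tau_k\lesssim Nj\,\tau_j^{1/(d+1)}\qquad(1\le k\le j<N).
\end{equation}

The case $j=k$ is a bound of the known type~\cite{BCG,LOG},
\begin{equation}\label{upper.eq}
\tau_k\lesssim(N/k)^{1+1/d}.
\end{equation}
The other cases say that one very slow mode forces many slow modes. For instance, if $\tau_1\asymp N^{1+1/d}$, then $\tau_j\gtrsim\tau_1/j^{d+1}$ for all $j$, which does not follow from (\ref{weyl.eq}) and (\ref{upper.eq}). The nearest earlier statement we know is the improved Cheeger inequality~\cite{KLLOT}. In bounded-degree graphs, it implies the case $k=1$ of (\ref{two.eq}) with exponent $1/2$ in place of $1/(d+1)$.

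\subsection{Relaxation Times in Graphs with Traps}

Let $N\ge2$. Suppose that we are given target times $t_1\ge\dots\ge t_m\ge1$ and real bounds $R_i$ on the neck lengths, with
\begin{equation}\label{budget.eq}
1\le R_i\le t_i^\gamma,\qquad\sum_{i=1}^m\frac{t_i}{R_i}\le KN .
\end{equation}

\subsubsection{Construction}
The \emph{host} is $\Lambda_g$, where $g$ is the largest integer with $M_g\le N/2$. Thus $M_g\asymp N$. For each $i$, define
\[
\rho_i(l)=\min\{\lfloor R_i\rfloor,2^l\},\qquad F_i(l)=T_l+\rho_i(l)M_l .
\]
The two terms of $F_i$ represent the times needed to leave the last block and to cross the neck. A similar sum appears for bundled networks in~\cite{Gri2}. By Property~\ref{laakso.prop},
\[
F_i(0)=1,\qquad F_i(l)\gtrsim4^l,\qquad F_i(l+1)\lesssim F_i(l).
\]

Let $\epsilon\in(0,1)$ be a constant, to be fixed shortly. We build a trap for each $i$ with $\epsilon t_i\ge1$. Its level $l_i$ is the largest $l$ with $F_i(l)\le\epsilon t_i$, and its length is $\rho_i=\rho_i(l_i)$. Then
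\begin{equation}\label{tune.eq}
\epsilon t_i\lesssim T_{l_i}+\rho_iM_{l_i}\le\epsilon t_i .
\end{equation}
If $\rho_i=\lfloor R_i\rfloor$, this gives $M_{l_i}\le2\epsilon t_i/R_i$. Otherwise $\rho_i=2^{l_i}\ge M_{l_i}^{1/d}$, and so $M_{l_i}\le(\epsilon t_i)^{1-\gamma}\le\sqrt\epsilon\,t_i/R_i$. By (\ref{budget.eq}), we can fix $\epsilon=\epsilon(d,K)$ so that the traps have at most $M_g$ nodes in total and $4^{l_i}\le t_i$ for each trap.

We attach the traps to pairwise disjoint cells $Q_i$ of the host, where $Q_i$ has level $l_i$. Such cells can be chosen greedily in order of decreasing level. At each step, the occupied set is a union of cells of the current level and has fewer than $M_g$ nodes, so a free cell remains.

The graph now has at most $2M_g\le N$ nodes. We bring the total to $N$ by adding leaves to the host, at most $\lceil2^{d+2}\rceil$ at each node. Appendix~\ref{volume.app} shows that the resulting graph $G$ belongs to $\Gd(K_d)$, where $K_d$ depends only on $d$.

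\subsubsection{Lower bound}
Consider a trap of level $l$ and length $\rho$. The function that equals $j$ on $Z_j$ and vanishes outside the trap has energy $\rho$ and squared norm at least $\rho^2M_l$. If $l\ge1$, we may also place the maximizer that defines $T_l$ on $Z_\rho$ and extend it by zero. By (\ref{tune.eq}), one of these gives a nonzero function $f_i$, supported on trap $i$, with $\|f_i\|^2\gtrsim t_i\En(f_i)$.

Different traps are disjoint and nonadjacent. So, if $\epsilon t_k\ge1$, every $f$ in the span of $f_1,\dots,f_k$ satisfies $\|f\|^2\gtrsim t_k\En(f)$. Such an $f$ vanishes on the host, so its mean $\bar f$ satisfies $N\bar f^2\le(1-M_g/N)\|f\|^2$. Hence $\|f-\bar f\|^2\gtrsim\|f\|^2$, and the min-max principle gives $\tau_k\gtrsim t_k$. If $\epsilon t_k<1$ and $k<N$, the same bound follows from $\tau_k\gtrsim1$.

\subsubsection{Upper bound}
Fix $u\ge1$ and put $h=\min\{g,\lfloor\log_4u\rfloor\}$. Call trap $i$ \emph{fast} if $t_i\le u$ and \emph{slow} otherwise. We partition $G$ into sets with Poincar\'e constants $O(u)$.

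A fast trap has $l_i\le h$, so $Q_i$ lies within one cell of level $h$. Each level-$h$ cell $U$ of the host, together with its leaves and fast traps, forms one set $U^+$ of the partition.

To bound its Poincar\'e constant, let $Z$ be the node set of one of these traps, with level $l$, length $\rho$, and cell $Q$. The node $z_\rho$ and the $O(M_l)$ nodes of $Z\setminus Z_\rho$ are within distance $5\rho$ of $z_0$. We apply (\ref{path.eq}) to them, and the definition of $T_l$ to $Z_\rho$ and to $Q$. For every $f$, this gives
\begin{align*}
\|f-f(z_0)\|_Z^2&\lesssim(T_l+\rho M_l)\,\En_{Z\cup\{z_0\}}(f),\\
M_lf(z_0)^2&\le2\|f\|_Q^2+2T_l\,\En_Q(f).
\end{align*}
By (\ref{tune.eq}), it follows that
\[
\|f\|_Z^2\lesssim\|f\|_Q^2+u\,\En_{Q\cup Z}(f).
\]
A leaf $y$ with neighbor $x$ satisfies $f(y)^2\le2f(x)^2+2(f(x)-f(y))^2$. The cells $Q$ are disjoint and each node has $O(1)$ leaves, so summing gives
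\[
\|f\|_{U^+}^2\lesssim\|f\|_U^2+u\,\En_{U^+}(f).
\]
After we subtract from $f$ its mean on $U$, we have $\|f\|_U^2\le6u\,\En_U(f)$. Thus $U^+$ has Poincar\'e constant $O(u)$.

Next consider a slow trap $i$, and choose the integer $e\ge0$ with $2^e\le u^\gamma<2^{e+1}$. Call the block $Z_j$ \emph{large} if $j=\rho_i$ or if $2^e$ divides $j$. There are at most $1+2R_iu^{-\gamma}$ large blocks. The other blocks form at most that many runs of consecutive indices. By (\ref{neck.eq}), a run has $O(2^{ed})$ nodes, and its diameter is $O(2^e)$. Its Poincar\'e constant is therefore $O(2^{e(d+1)})=O(u)$. We take as sets of the partition the runs, the large blocks of level at most $h$, and the level-$h$ cells of the remaining large blocks.

It remains to count the sets. If $h=g$, there is one set $U^+$, and no block is subdivided. If $h<g$, the sets $U^+$ and the cells of subdivided blocks number at most $N/M_h\lesssim Nu^{-d/2}$. Applying (\ref{bracket.eq}) proves the following.

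\begin{proposition}\label{trap.prop}
Under (\ref{budget.eq}), the graph $G\in\Gd(K_d)$ has exactly $N$ nodes, and $\tau_k\gtrsim t_k$ for $k\le\min\{m,N-1\}$. There is a constant $C=C(d,K)\ge1$ such that, for all $u\ge1$,
\begin{equation}\label{count.eq}
n(Cu)\le CNu^{-d/2}+C\sum_{i:\,t_i>u}\left(1+R_iu^{-\gamma}\right).
\end{equation}
\end{proposition}

\subsection{The Range of Network Coherence}

For $p=1,2$, define the \emph{lattice laws}
\[
\ell_p(N):=\begin{cases}N^{2p/d-1},&d<2p,\\ \log N,&d=2p,\\ 1,&d>2p.\end{cases}
\]
For integer $d$, these are the orders of $X$ and $Y$ in the torus~\cite{BJMP}.

\subsubsection{Necessary conditions}
Let $G\in\Gd(K)$. Summing (\ref{weyl.eq}) and its square gives $X\gtrsim\ell_1(N)$ and $Y\gtrsim\ell_2(N)$. From (\ref{X.eq}) and (\ref{Y.eq}), we also have $Y\le NX^2$. For $u>0$, we split (\ref{X.eq}) according to whether $\tau_k>u$ and use (\ref{upper.eq}),
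\[
X\lesssim\frac Yu+\int_0^\infty\min\{u,z^{-1-1/d}\}\,dz\lesssim\frac Yu+u^\gamma .
\]
The choice $u=Y^{(d+1)/(d+2)}$ gives $X^{d+2}\lesssim Y$.

\subsubsection{Sufficiency}
We apply Proposition~\ref{trap.prop} with $R_i=t_i^\gamma$. Condition (\ref{budget.eq}) then reads
\begin{equation}\label{budget2.eq}
\sum_it_i^{1-\gamma}\lesssim N,
\end{equation}
and (\ref{count.eq}) implies
\begin{equation}\label{count2.eq}
n(Cu)\le CNu^{-d/2}+2C\sum_{i:\,t_i>u}(t_i/u)^\gamma .
\end{equation}
For $u>u_0:=(2CN)^{2/d}$, the first term is below $1/2$. Since $n$ takes integer values, $n(Cu)$ is then at most twice the second term. For $p=1,2$, we obtain
\begin{align*}
\sum_k\tau_k^p&=pC^p\int_0^\infty u^{p-1}n(Cu)\,du\\
&\lesssim N+N\int_1^{u_0}u^{p-1-d/2}\,du+\sum_it_i^p\\
&\lesssim N\ell_p(N)+\sum_it_i^p .
\end{align*}
The reverse bound follows from (\ref{weyl.eq}) and $\tau_k\gtrsim t_k$. Any targets with $i\ge N$ contribute only $O(N)$, since by (\ref{budget2.eq}) they are bounded and $m\lesssim N$. Thus, under (\ref{budget2.eq}),
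\begin{equation}\label{moment.eq}
\frac1N\sum_k\tau_k^p\asymp\ell_p(N)+\frac1N\sum_it_i^p,\qquad p=1,2.
\end{equation}

Now let $X_0,Y_0>0$ satisfy the four necessary conditions. Then $NX_0^2/Y_0\gtrsim1$ and $Y_0/X_0\gtrsim X_0^{d+1}\gtrsim1$. We use $m$ targets, all equal to $t$, where
\begin{align*}
m&=\lceil NX_0^2/Y_0\rceil\asymp NX_0^2/Y_0,\\
t&=\max\{1,Y_0/X_0\}\asymp Y_0/X_0 .
\end{align*}
Condition (\ref{budget2.eq}) holds because
\[
mt^{1-\gamma}\asymp N\left(X_0^{d+2}/Y_0\right)^\gamma\lesssim N .
\]
Since $mt/N\asymp X_0$ and $mt^2/N\asymp Y_0$, (\ref{moment.eq}) gives $X\asymp X_0$ and $Y\asymp Y_0$. This completes the proof of our main theorem.

\begin{theorem}\label{range.thm}
Let $d>1$, $K\ge1$, and $N\ge2$.
\begin{enumerate}
\item For every $N$-node graph in $\Gd(K)$, the quantities $X=2\beta\Hf$ and $Y=2\beta^2\Hs$ satisfy
\begin{equation}\label{region.eq}
\begin{gathered}
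\ell_1(N)\lesssim X,\qquad\ell_2(N)\lesssim Y,\\
X^{d+2}\lesssim Y\lesssim NX^2 .
\end{gathered}
\end{equation}
\item Conversely, suppose that positive numbers $X_0,Y_0$ satisfy the four inequalities (\ref{region.eq}), each with constant $K$. Then some graph in $\Gd(K_d)$ with exactly $N$ nodes has
\[
\Hf\asymp\frac1\beta X_0,\qquad\Hs\asymp\frac1{\beta^2}Y_0 .
\]
\end{enumerate}
\end{theorem}

We can now locate the scalings of~\cite{PB} in this range. The second line of (\ref{region.eq}) gives $X\lesssim N^{1/d}$ and $Y\lesssim N^{1+2/d}$, and it shows that if either order is attained, so is the other. If $X\asymp N^{1/d}$, then some resistance has order $N^{1/d}$, by Property~\ref{res.prop}. Conversely, such a resistance gives $\tau_1\gtrsim N^{1+1/d}$, by (\ref{foster.eq}) with $j=1$, and hence $X\gtrsim N^{1/d}$.

\begin{corollary}\label{tree.cor}
For a family of graphs in $\Gd(K)$, the following are equivalent: (i) $X\asymp N^{1/d}$; (ii) $Y\asymp N^{1+2/d}$; (iii) $\max_{x,y}\Omega(x,y)\asymp N^{1/d}$. All three hold if the graphs are trees.
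\end{corollary}

For $d>1$, this recovers the four theorems of~\cite{PB} without any recursion for the spectrum. The statement for trees is a finite counterpart of the heat kernel estimates in~\cite{BCK}.

\subsection{The Range of the Spectrum}

We next show that (\ref{weyl.eq}) and (\ref{two.eq}) are nearly sufficient. Let $t_1\ge\dots\ge t_{N-1}$ satisfy
\begin{equation}\label{admiss.eq}
(N/k)^{2/d}\le Kt_k,\qquad k^2t_k\le KNj\,t_j^\gamma\quad(k\le j).
\end{equation}
Put $\eta=1+\log N$, so that $\sum_{k<N}1/k\le\eta$. Let $\sigma_k=\min_{j\ge k}jt_j^\gamma$. This sequence is nondecreasing, and $k^2t_k/(KN)\le\sigma_k\le kt_k^\gamma$. We use the targets and length bounds
\[
t_k'=\max\Big\{1,\frac{t_k}{\eta^2}\Big\},\qquad R_k=\max\Big\{1,\frac{\sigma_k}{k\eta}\Big\}.
\]
Since $2\gamma\le1$, we have $R_k\le(t_k')^\gamma$. Moreover,
\[
\frac{t_k'}{R_k}\le1+\frac{kt_k}{\eta\sigma_k}\le1+\frac{KN}{k\eta},
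\]
and these terms sum to at most $(K+1)N$. So Proposition~\ref{trap.prop} applies, and it gives $\tau_k\gtrsim t_k/\eta^2$.

For the upper bound, fix $j$ and put $u=At_j$. We choose the constant $A\ge K$ so that $C(K/A)^{d/2}<1$. Then $u\ge1$, and the first term of (\ref{count.eq}) is less than $j$. Also, $t_i'>u$ implies $i<j$, so the sum in (\ref{count.eq}) is at most
\[
2(j-1)+\frac{\sigma_j}{t_j^\gamma}\sum_{i<j}\frac1{i\eta}\le3j,
\]
and it is empty when $j=1$. Hence $\tau_1\lesssim t_1$, and $n(CAt_j)\le C_1j$ for all $j$, where $C_1=1+3C$.

Given $k$, take $j=\lceil k/(2C_1)\rceil$. If $j=1$, then $\tau_k\le\tau_1\lesssim t_j$. If $j\ge2$, then $k>2C_1(j-1)\ge C_1j$, so again $\tau_k\lesssim t_j$. We have proved the following.

\begin{theorem}\label{spectrum.thm}
Let $d>1$, $K\ge1$, and $N\ge2$. The relaxation times of every $N$-node graph in $\Gd(K)$ satisfy
\[
\tau_k\gtrsim(N/k)^{2/d},\qquad k^2\tau_k\lesssim Nj\,\tau_j^{1/(d+1)}\quad(k\le j).
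\]
Conversely, for every nonincreasing sequence that satisfies (\ref{admiss.eq}), some $N$-node graph in $\Gd(K_d)$ has
\[
\frac{t_k}{(1+\log N)^2}\lesssim\tau_k\lesssim t_{\lceil ck\rceil}\qquad(1\le k<N),
\]
where $c=c(d,K)\in(0,1)$.
\end{theorem}

\section{Coherence and Graph Dimension}\label{dimension.sec}

We say that a family of graphs has \emph{coherence exponents} $(a,b)$ if $X=N^{a+o(1)}$ and $Y=N^{b+o(1)}$ as $N\to\infty$. By (\ref{region.eq}), the exponents of a family in $\Gd(K)$ lie in the polygon $\Delta_d$ defined by
\begin{gather*}
a\ge\max\{0,\,2/d-1\},\\
\max\{4/d-1,\,(d+2)a\}\le b\le2a+1 .
\end{gather*}
Table~\ref{examples.tab} lists the networks at the vertices of $\Delta_2$ and $\Delta_3$. The torus and the Peano basin fractal, which are compared in~\cite{PB}, give two of the three vertices of $\Delta_2$.

\begin{table}
\caption{Coherence scalings at the vertices of $\Delta_2$ and $\Delta_3$.}
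\label{examples.tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\textbf{Network}&$d$&$\beta\Hf$&$\beta^2\Hs$\\\hline
Torus~\cite{BJMP}&2&$\log N$&$N$\\
Theorem~\ref{range.thm}&2&$N^{1/4}$&$N$\\
Peano basin fractal~\cite{PB}&2&$N^{1/2}$&$N^2$\\\hline
Torus~\cite{BJMP}&3&$1$&$N^{1/3}$\\
Theorem~\ref{range.thm}&3&$N^{1/15}$&$N^{1/3}$\\
Theorem~\ref{range.thm}&3&$1$&$N$\\
Trees (Corollary~\ref{tree.cor})&3&$N^{1/3}$&$N^{5/3}$
\end{tabular}
\end{table}

The homogeneous graphs of~\cite{Bar,Mur} do not fill $\Delta_d$ in general. Their relaxation times have the order $\Psi((N/k)^{1/d})$, where the escape-time profile $\Psi$ grows at least quadratically, so that $\tau_k\lesssim\tau_1k^{-2/d}$. For $d\le2$, this confines them to the edge $b=2a+1$. For larger $d$, suitable profiles give further points.

We now consider the spectral dimension. If one assumes that $\tau_k\asymp(N/k)^{2/d_s}$ for every $k$, then $d_s$ determines coherence, simply by summation. The usual definition takes the large-network limit first.

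\begin{definition}\label{ds.def}
A family has \emph{spectral dimension} $d_s$ if both $\liminf_Nn(u)/N$ and $\limsup_Nn(u)/N$ have the form $u^{-d_s/2+o(1)}$ as $u\to\infty$.
\end{definition}

The bounds (\ref{weyl.eq}) and (\ref{upper.eq}) give the familiar range $2d/(d+1)\le d_s\le d$. Fix any $d_s$ in this range, any $(a,b)\in\Delta_d$, and $N\ge3$. The function
\[
\psi(z)=\left(\frac z{(1+\frac12\log z)^2}\right)^{2/d_s},\qquad z\ge1,
\]
is nondecreasing, and $1\le\psi(z)\le z^{2/d_s}$. We apply Proposition~\ref{trap.prop}, with $R_i=t_i^\gamma$, to the sorted union of two lists of targets. The first list consists of
\[
m=\left\lceil\frac{N^{1+2a-b}}{\log N}\right\rceil\quad\text{copies of}\quad t=\max\Big\{1,\frac{N^{b-a}}{\log N}\Big\}.
\]
The second consists of $\min\{\psi(N/i),\log N\}$ for $i=1,\dots,N$.

We first check (\ref{budget2.eq}). In $\Delta_d$, we have $0\le b-a\le1+1/d$ and $b\ge(d+2)a$, so
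\[
mt^{1-\gamma}\le t^{1-\gamma}+\frac{N^{1+\gamma((d+2)a-b)}}{\log N}=o(N).
\]
Since $2(1-\gamma)/d_s\le1$, the second list contributes at most
\[
N\int_0^1\frac{dz}{z(1-\frac12\log z)^2}=2N .
\]

In (\ref{moment.eq}), the first list contributes $N^{a+o(1)}$ for $p=1$ and $N^{b+o(1)}$ for $p=2$. The second list contributes at most $\log^2N$, and the lattice laws have exponents at most $a$ and $b$. So the coherence exponents are $(a,b)$.

It remains to compute the spectral dimension. For fixed $z>1$ and large $N$, we have $\tau_i\gtrsim\psi(z)$ for all $i\le N/z$. As $\psi(z)=z^{2/d_s+o(1)}$, this gives $\liminf_Nn(u)/N\ge u^{-d_s/2+o(1)}$. In the other direction, $mt^\gamma=o(N)$ and $2\gamma/d_s\le1/d<1$. For fixed $u\ge1$, (\ref{count2.eq}) therefore gives
\begin{align*}
\limsup_N\frac{n(Cu)}N&\lesssim u^{-d/2}+u^{-\gamma}\int_0^{u^{-d_s/2}}z^{-2\gamma/d_s}\,dz\\
&\lesssim u^{-d_s/2}.
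\end{align*}
This proves the following.

\begin{theorem}\label{ds.thm}
Let $d>1$. There is a family in some $\Gd(K)$ with coherence exponents $(a,b)$ and with spectral dimension $d_s$, in the sense of Definition~\ref{ds.def}, if and only if
\[
\frac{2d}{d+1}\le d_s\le d\qquad\text{and}\qquad(a,b)\in\Delta_d .
\]
\end{theorem}

In these families, every trap has $o(N)$ nodes and hence diameter $o(N^{1/d})$. Traps do not change distances in the host, and the host depends only on $d$ and $N$. After distances are divided by $N^{1/d}$, the Gromov--Hausdorff distance between the graph and its host therefore tends to zero. So the subsequential limit spaces are the same for all $(a,b)\in\Delta_d$. No invariant of these metric spaces, such as their topological or Hausdorff dimension, can determine the coherence exponents, even together with $d_s$.

\section{Conclusion}\label{conclusion.sec}

For graphs with uniform volume growth of dimension $d>1$, we have found all possible pairs of first-order and second-order coherence, up to constant factors. The laws of Patterson and Bamieh are the worst case, and they hold exactly when some effective resistance is comparable to the diameter. The spectral dimension of the limiting eigenvalue density does not narrow the range of exponents. Our description of the full spectrum loses a factor $O(\log^2N)$ and a constant factor in the index. We do not know the smallest possible loss.

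\appendices

\section{Derivations for Laakso Graphs}\label{laakso.app}

We prove the three parts of Property~\ref{laakso.prop} in order.

1) Join $(x,w)$ to $(x',w')$ by the following walk. Move horizontally to position $0$. Then move to position $2^l-1$, changing coordinate $i$ from $w_i$ to $w_i'$, if necessary, at position $2^{i-1}$. Finally, move horizontally to position $x'$. The length is at most $3\cdot2^l+l\le4\cdot2^l$, which bounds the diameter.

Now choose the endpoints independently and uniformly. After any fixed number of coordinates has been processed, the label is uniform. So the expected number of traversals is at most $3/W_l$ for a given horizontal edge and at most $2/W_l$ for a given vertical edge. Applying the Cauchy--Schwarz inequality along the walk and taking expectations, we get
\[
\frac2{M_l}\|f-\bar f\|^2\le4\cdot2^l\cdot\frac3{W_l}\,\En(f).
\]
Since $M_l=2^lW_l$, the Poincar\'e constant is at most $6\cdot4^l$.

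2) A ball of radius $2^h$ about $(x,w)$ uses only positions in $[x-2^h,x+2^h]$. On this interval, $\lfloor\cdot/2^h\rfloor$ takes at most three values, and there are at most three multiples of $2^h$. A coordinate $i>h$ can change only at such a multiple, and each multiple allows one coordinate to change. So the ball meets at most $3\cdot2^{3d}$ cells of level $h$, which gives the upper volume bound. The lower bound holds because a ball of radius $4\cdot2^h$ contains a cell of level $h$.

3) For $l\ge1$, the function $f(x,w)=x$ shows that $T_l\ge2^l(2^{l+1}-1)/6\ge4^l/6$. Next, let $f$ be a function on $\Lambda_{l+1}$ that vanishes at the root, and let $Q$ be the level-$l$ cell that contains the root. By part 1,
\[
M_l\bar f^2\le2\|f\|_Q^2+2\|f-\bar f\|^2\le(2T_l+48\cdot4^l)\,\En(f).
\]
Since $\|f\|^2=\|f-\bar f\|^2+M_{l+1}\bar f^2$, we obtain $T_{l+1}\lesssim T_l+4^l\lesssim1+T_l$.

\section{Derivation of the Volume Bounds for Graphs with Traps}\label{volume.app}

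All constants in this appendix depend only on $d$. Each host node has $O(1)$ added leaves, so it suffices to prove the bounds before these leaves are added. The host and each block are joined to the rest of the graph only by bridges, so distances within them are unchanged.

We begin with the lower bound, for which we may assume $r\ge4$. For a host node, it follows from Property~\ref{laakso.prop} and $M_g\asymp N$. Let $x$ lie in a block $Z_j$ of level $i$. If $16\cdot2^i\ge r$, this block alone supplies order $r^d$ nodes of $B(x,r)$.

Otherwise, $\dist(x,z_j)<r/4$. Choose $e$ with $r/8<2^e\le r/4$, and let $j'$ be the largest multiple of $2^e$ with $0\le j'\le j$. Then $B(z_{j'},r/2)\subseteq B(x,r)$. If $j'=0$, then $z_{j'}$ is a host node. If $j'>0$, then $Z_{j'}$ has level at least $e$; for the last block, this follows from $\rho\le2^l$. In both cases, $|B(x,r)|\gtrsim\min\{r^d,N\}$.

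For the upper bound, let $r\ge1$ and first consider a single trap. The blocks that meet $B(x,r)$ have indices in a set of at most $2r+1\le3r$ consecutive integers. By (\ref{neck.eq}), those with $j<\rho$ and $2^{\nu(j)}\le r$ contain $O(r^d)$ nodes in total. There are at most four others, and each contributes $O(r^d)$ nodes by Property~\ref{laakso.prop}. So every trap contains $O(r^d)$ nodes of $B(x,r)$.

Now choose $h$ with $r\le2^h<2r$. If $h\ge g$, then $N\lesssim r^d$ and we are done. Otherwise, let $y$ be the host node nearest to $x$. The host ball of radius $r$ about $y$ contains every host node of $B(x,r)$, as well as the attachment node of every trap that meets $B(x,r)$. This host ball is covered by $O(1)$ cells of level $h$, which have $O(r^d)$ nodes in total.

Consider the traps that meet $B(x,r)$. For those of level at most $h$, the disjoint cells $Q_i$ lie inside the covering cells, so these traps have $O(r^d)$ nodes in total. For each of the others, $Q_i$ contains a covering cell. By disjointness, there are $O(1)$ such traps, and each contributes $O(r^d)$ nodes. Hence $|B(x,r)|\lesssim r^d$.

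\end{document}
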